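# The number of finite moments of the condition number of a sub-Gaussian random matrix: A phase transition and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The condition number of an $n\times p$ Gaussian matrix with $2\le p\le n$ has a finite $r$th moment exactly when $r<n-p+1$. Sarkar, Khare and Srivastava recently exhibited a continuous sub-Gaussian entry law for which it has no finite moment at all. We ask how many moments it has for a given entry law. For every sub-Gaussian law, the answer is governed by a small-ball exponent $\alpha\in[0,1]$. If $p\to\infty$ and $p/n\to\gamma$, the critical order is $(\min\{\alpha,1-\gamma\}+o(1))n$. When $\gamma>1-\alpha$, it is exactly the Gaussian value $n-p+1$ for all large $n$, even if the entries have no density. The proof combines a sum-product estimate with a continuous form of Schnirelmann's density inequality. We give applications to regression, covariance estimation and gradient descent, and examples showing that the result fails for dependent or complex entries.

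## 1. Introduction

Let $X_n$ be an $n\times p$ design matrix with $2\le p\le n$. The mean risk of least squares, the mean error of the inverse Gram matrix and the mean running time of gradient descent are governed by moments of $1/s_{\min}(X_n)$ or of the condition number $\kappa(X_n)$. Whether such a moment is finite is decided by events too rare for the usual concentration inequalities to detect.

For Gaussian entries, $\mathbb E[\kappa(X_n)^r]$ is finite exactly when $r<n-p+1$ [2, 3]. Sarkar, Khare and Srivastava [13] bounded these moments for fixed $r$ as the dimensions grow. They also constructed a bounded continuous entry law for which every positive moment is infinite. We study what lies between these two cases: for a given entry law, what is
$$
r_{n,p}:=\sup\{r\ge0:\ \mathbb E[\kappa(X_n)^r]<\infty\}\,?
$$

Existing estimates do not determine this number. The Rudelson–Vershynin bound [11] contains an additive term $e^{-cn}$, and so yields no finite moment. An additive term is also unavoidable in the recent sharp results for sign matrices [5, 7]. It can be removed when the entries have a bounded density; see [15] for square matrices and [18, Lemma 3.2] for rectangular ones. If the distribution function is only $\alpha$-Hölder, the usual argument, which bounds the distance from one column to the span of the others, gives $r_{n,p}\ge\alpha(n-p+1)$.

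The closest work is that of Mourtada [9]. For i.i.d. rows satisfying a small-ball condition with exponent $\alpha$, he obtains negative moments of $s_{\min}$ of all orders below $\alpha n/3$, provided $n\ge6p/\alpha$. In the other direction, Gregoratti and Maran [6] show that the mean condition number is infinite for a broad class of square matrices with i.i.d. rows.

Our main result (Theorem 2) applies to every sub-Gaussian law. Let $\alpha$ be its small-ball exponent, defined in (1), and suppose that $p\to\infty$ and $p/n\to\gamma$. Then
$$
r_{n,p}=\begin{cases}n-p+1\quad\text{for all large }n,&\gamma>1-\alpha,\\[2pt](\alpha+o(1))\,n,&\gamma\le1-\alpha.\end{cases}
$$
For example, take entries from the centered Cantor distribution and $p=n/2$. The distance argument gives about $0.315n$ moments. The true critical order is $n/2+1$ for large $n$, as for Gaussian entries.

The underlying estimate (Theorem 1) is a purely polynomial bound for the lower tail of $s_{\min}$. Its one deep input is a theorem of Orponen, de Saxcé and Shmerkin [10] on multiplicative convolutions, which sharpens a theorem of Bourgain [1]. That theorem requires three non-concentrated measures, and only one of ours is known to be non-concentrated. We bridge this using multiscale profiles of the kind used by Keleti and Shmerkin [8], together with the gap argument of Schnirelmann [14]. The idea of counting badly behaved coefficient vectors by exposing their coordinates one at a time comes from the literature on singularity probabilities [4, 16].

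Section 2 contains the main results, Section 3 the statistical applications, and Section 4 the limitations. One auxiliary proof is given in the appendix.

### 1.1. Notation and definitions

Throughout, $\xi,\xi_1,\xi_2,\ldots$ are i.i.d. real sub-Gaussian variables with mean zero and variance one. The entries of $X_n$ are independent copies of $\xi$. We assume $p\le n$, since transposition covers the other case. We set $\kappa(X_n)=s_{\max}(X_n)/s_{\min}(X_n)$, with $\kappa(X_n)=\infty$ if $s_{\min}(X_n)=0$.

The *small-ball exponent* of $\xi$ is
$$
\alpha:=\inf_k\alpha_k,\qquad 
\alpha_k:=\sup\Big\{a\ge0:\ \sup_{v\in\mathcal S^{k-1}}\mathbb P\Big(\Big|\sum_{i\le k}v_i\xi_i\Big|\le t\Big)=O(t^a)\text{ as }t\downarrow0\Big\}.\tag{1}
$$
The sequence $\alpha_k$ is nonincreasing. Put $\zeta=\xi_1-\xi_2$ and $\psi(\theta)=|\mathbb Ee^{i\theta\xi}|$, so that $\psi^2$ is the characteristic function of $\zeta$. Cauchy–Schwarz gives $\mathbb P(|\zeta|\le t)\ge ct$ for $t\le 1$, so $\alpha\le\alpha_2\le1$.

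We write $|A|$ for Lebesgue measure, $\|v\|$ for the Euclidean norm, and $\|\lambda\|$ for the total mass of a measure. Constants $c,C$ may depend on the law of $\xi$ and on fixed auxiliary parameters, but not on $n$ or $p$. We use two standard facts.

- **(F1)** If independent variables $Y_i$ have densities bounded by $D$ and $\|v\|=1$, then $\sum_i v_iY_i$ has a density bounded by $\sqrt2D$. This is due to Rogozin and Ball; see [12, Theorem 1.2].
- **(F2)** $\mathbb P(s_{\max}(X_n)>C(\sqrt n+t))\le2e^{-t^2}$ for all $t>0$ [17, Theorem 4.4.5].

## 2. Main results

We begin with the lower tail of the smallest singular value.

**Theorem 1 (Polynomial lower tail).** *Let $0<a<\alpha$. There are $C\ge1$ and $n_0$, depending only on $a$ and the law of $\xi$, such that for all $n\ge n_0$, $1\le p\le n$ and $0<\varepsilon\le1$,*
$$
\mathbb P\big(s_{\min}(X_n)\le\varepsilon\sqrt n\big)\le C^n\varepsilon^{\min\{n-p+1,\ an\}}.
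$$

We first describe the strategy. A volume argument bounds this probability by an integral over directions $g$. The integrand is controlled by the $n$th power of the density at zero of $\langle x,g\rangle$, where $x=(\xi_1,\ldots,\xi_p)$ is a row. This density can be infinite in some directions, so the problem is to find its exact degree of integrability. Define
$$
\mathcal G=\{g\in\mathbb R^p:\sqrt p\le\|g\|\le3\sqrt p\},\qquad \omega(x)=\frac1p\sum_{j\le p}(1+\xi_j^2),
$$
$$
F(g)=\sup_{t>0}\ t^{-1}\,\mathbb E\big[\omega(x)\mathbf 1\{|\langle x,g\rangle|\le t\sqrt p\}\big].
$$
A ball of radius $3\sqrt p$ in any dimension $k\le p$ has volume at most $e^{9p/2}(2\pi)^{k/2}\le C^p$. In particular, $|\mathcal G|\le C^p$.

**Proposition 1 (Integrability of marginal densities).** *For $0<a<\alpha$ there are $C$ and $p_0$ such that $\int_{\mathcal G}F(g)^{p/(1-a)}\,dg\le C^p$ for all $p\ge p_0$.*

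This is the main step, and it is proved at the end of the section. We also need the following lemma, whose proof is in Appendix A.

**Lemma 1 (Dimension-free small-ball bounds).** *For $0<b<\alpha$ there is a constant $C$ with the following properties.*

*(i) For every bounded interval $I$, we have $\mathbb P(\zeta\in I)\le C|I|^b$ and $\int_I\psi^2\le C|I|^{1-b}$.*

*(ii) For all $j\le k$, all nonzero $v\in\mathbb R^k$ and all $t>0$,*
$$
\mathbb E\Big[(1+\xi_j^2)\mathbf 1\Big\{\Big|\sum_{i\le k}v_i\xi_i\Big|\le t\Big\}\Big]\le C(t/\|v\|)^b.
$$

*Proof of Theorem 1.* Let $s_1\ge\dots\ge s_p$ be the singular values of $X_n$, and let $x_1,\ldots,x_n$ be its rows. Suppose that $s_p\le\varepsilon\sqrt n$. In a basis of right singular vectors, consider the box
$$
\sqrt p\le g_p\le2\sqrt p,\qquad |g_j|\le\frac{\varepsilon}{\max\{1,s_j/\sqrt n\}}\quad(j<p).
$$
It lies in $\mathcal G$, and $\|X_ng\|^2\le5\varepsilon^2np$ on it. By Hadamard's inequality, its volume is at least
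$$
\varepsilon^{p-1}\det(I_n+X_nX_n^\top/n)^{-1/2}\ge\varepsilon^{p-1}\prod_i\omega(x_i)^{-1}.
$$
Therefore
$$
\mathbf 1\{s_p\le\varepsilon\sqrt n\}\le e^{5n}\varepsilon^{1-p}\int_{\mathcal G}\prod_{i\le n}\omega(x_i)e^{-\langle x_i,g\rangle^2/(p\varepsilon^2)}\,dg.
$$
Taking expectations gives
$$
\mathbb P(s_p\le\varepsilon\sqrt n)\le e^{5n}\varepsilon^{1-p}\int_{\mathcal G}\Phi(g)^n\,dg,\qquad \Phi(g):=\mathbb E\big[\omega(x)e^{-\langle x,g\rangle^2/(p\varepsilon^2)}\big].\tag{2}
$$

Since $e^{-y^2}=\int_{|y|}^\infty2se^{-s^2}ds$, we have $\Phi\le C\varepsilon F$. The same identity and Lemma 1(ii) give $\Phi\le C\varepsilon^b$ on $\mathcal G$, for each fixed $b\in(0,\alpha)$.

Suppose that $p\ge p_0$, and put $m=\min\{n,p/(1-a)\}$. Then
$$
\Phi^n\le C^n(\varepsilon F)^m\varepsilon^{a(n-m)}\le C^n\varepsilon^{an+(1-a)m}\big(1+F^{p/(1-a)}\big).
$$
By Proposition 1, the bound in (2) is at most $C^n\varepsilon^{1+\min\{n-p,\,an\}}$, which suffices.

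If $p<p_0$, fix $b\in(a,\alpha)$. Then the bound in (2) is at most $C^n\varepsilon^{bn-p+1}$, which suffices once $n\ge p_0/(b-a)$. ∎

Each of the two exponents in Theorem 1 corresponds to an obstruction.

**Lemma 2 (Two obstructions).** *Let $2\le p\le n$. Both $\mathbb E[s_{\min}(X_n)^{-r}]$ and $\mathbb E[\kappa(X_n)^r]$ are infinite if (i) $r\ge n-p+1$, or (ii) $r>n\alpha_{p-1}$.*

*Proof.* (i) Put $d=n-p+1$. Condition on the first $p-2$ rows, and choose a plane orthogonal to them. The projections of the other $d+1$ rows onto this plane are i.i.d. By Markov's inequality, each has length at most 2 with probability at least $1/2$.

For $0<\varepsilon\le1$, divide the disc of radius 2 into $k=\lceil\pi/\varepsilon\rceil$ equal double sectors. By convexity, all $d+1$ projections fall in the same double sector with probability at least
$$
k(2k)^{-d-1}\ge\tfrac12(\varepsilon/9)^d.
$$
On this event, let $v$ be a unit vector in the plane orthogonal to the axis of that sector. Then $\|X_nv\|\le\varepsilon\sqrt n$ and $\|X_nv\|\le\varepsilon\|X_n\|_F$. Hence $s_{\min}\le\varepsilon\sqrt n$ and $\kappa\ge1/(\varepsilon\sqrt p)$. Tail integration shows that both moments of order $d$ diverge.

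(ii) Choose $b$ with $\alpha_{p-1}<b<r/n$. By (1), there are arbitrarily small $t$, and unit vectors $v\in\mathbb R^{p-1}$ depending on $t$, with $\mathbb P(|\sum_i v_i\xi_i|\le t)\ge t^b$. Using the first $p-1$ columns, we get $s_{\min}\le t\sqrt n$ on an event of probability at least $t^{bn}$. Independently, an entry of the last column gives $s_{\max}\ge1/2$ with probability at least $c$. Both moments are thus at least a positive multiple of $t^{bn-r}$. Let $t\downarrow0$. ∎

We can now answer the question posed in the introduction.

**Theorem 2 (The number of finite moments).** *Suppose that $p\to\infty$ and $p/n\to\gamma\in[0,1]$. Let $Y_n$ denote either $\kappa(X_n)$ or $\sqrt n/s_{\min}(X_n)$.*

*(i) If $\gamma>1-\alpha$, then for all large $n$ and every $r>0$,*
$$
\mathbb E[Y_n^r]<\infty\iff r<n-p+1.
$$

*(ii) If $0<\beta<\min\{\alpha,1-\gamma\}$, there is a constant $K$ such that $(\mathbb E[Y_n^{r}])^{1/r}\le K$ for all large $n$ and all $0<r\le\beta n$.*

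*(iii) If $\beta>\min\{\alpha,1-\gamma\}$, then $\mathbb E[Y_n^{\beta n}]=\infty$ for all large $n$.*

*In particular, $r_{n,p}/n\to\min\{\alpha,1-\gamma\}$.*

*Proof.* Let $0<a<\alpha$ and $m=\min\{n-p+1,an\}$. Integrating the tail bound of Theorem 1 gives, for $n\ge n_0$,
$$
\mathbb E\big[(\sqrt n/s_{\min}(X_n))^r\big]\le\frac m{m-r}\,C^{nr/m},\qquad0<r<m.\tag{3}
$$
By (F2) and Hölder's inequality, $\mathbb E[\kappa(X_n)^r]$ is finite in the same range.

For (i), take $a\in(1-\gamma,\alpha)$. Then $m=n-p+1$ for large $n$, and Lemma 2(i) gives the converse.

For (ii), take $\beta<\beta'<a<\min\{\alpha,1-\gamma\}$, so that $m=an$ for large $n$. By (3), the $L^{\beta'n}$ norm of $\sqrt n/s_{\min}$ is bounded. Define $\beta''$ by $1/\beta=1/\beta'+1/\beta''$. By (F2), the $L^{\beta''n}$ norm of $s_{\max}/\sqrt n$ is bounded. Hölder's inequality gives the claim.

Part (iii) follows from Lemma 2, since $\alpha_{p-1}\to\alpha$. ∎

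**Remark 1 (Computing $\alpha$).** If $\mathbb P(\xi\in I)\le C|I|^a$ for all intervals $I$, then $\alpha\ge a$. To see this, condition on every variable in (1) except the one with the largest coefficient. Testing (1) on $\xi_1$ and on $\xi_1-\xi_2$ gives matching upper bounds in the following cases.

| Entry law, after standardization | $\alpha$ | Exact Gaussian order $n-p+1$ holds for |
|---|---|---|
| Bounded density | $1$ | $\gamma>0$ |
| Density comparable to $\lvert t\rvert^{a-1}$ near 0 and bounded elsewhere, $0<a<1$ | $a$ | $\gamma>1-a$ |
| Cantor distribution | $\log2/\log3$ | $\gamma>0.3690\ldots$ |
| Counterexample of [13] | $0$ | no $\gamma$ |

We turn to the proof of Proposition 1. It uses the three-factor case of the discretised theorem in [10].

**Theorem 3 (Orponen, de Saxcé and Shmerkin [10]).** *Let $\sigma_1,\sigma_2,\sigma_3\in(0,1]$ have sum greater than 1. There is $\epsilon_0>0$ such that the following holds for all sufficiently large $\Lambda$. Let $V_1,V_2,V_3$ be independent variables in $[-1,1]$ with $\mathbb P(V_j\in I)\le\Lambda^{\epsilon_0}|I|^{\sigma_j}$ for all intervals of length at least $1/\Lambda$. Then*
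$$
|\mathbb Ee^{i\Lambda V_1V_2V_3}|\le\Lambda^{-\epsilon_0}.
$$

In [10], the hypothesis is a bound on the energies of the laws mollified at scale $1/\Lambda$. The interval bounds above imply it after a slight decrease of the $\sigma_j$.

The next lemma bounds the set of dilations that keep a measure on frequencies where $\psi$ is large. No non-concentration is assumed of this set.

**Lemma 3 (A Schnirelmann-type inequality).** *Let $0<b<\alpha$ and $\eta>0$. There are $\delta\in(0,1)$ and $R_0$ such that the following holds for $R\ge R_0$. Let $\lambda$ be a nonzero measure on $[0,R)$ with $\lambda(I)\le R^\delta|I|^{1-b}$ for all intervals of length at least 1. Put*
$$
T=\Big\{t\in[0,1):\int\psi(t\theta)\,d\lambda(\theta)\ge R^{-\delta}\|\lambda\|\Big\}.
$$
*Then $\|\lambda\|\,|T|^{1-b}\le R^\eta$.*

*Proof.* Suppose not. Then there is a sequence of examples with $R\to\infty$, $\delta\to0$ and $\|\lambda\||T|^{1-b}>R^\eta$. Along it, $1\le\|\lambda\|\le R$ and $|T|\ge R^{-1/(1-b)}$. Jensen's inequality gives
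$$
\int_T\int\psi(t\theta)^2\,d\lambda(\theta)\,dt\ge R^{-o(1)}\|\lambda\||T|.
$$

*Step 1: limiting profiles.* For $u\in[0,1]$, let $\ell_u=2^{\lceil u\log_2R\rceil}$. Let $I_u(\theta)$ be the dyadic interval of length $\ell_u$ containing $\theta$, and let $J_u(t)$ be the dyadic interval of length $1/\ell_u$ containing $t$. We call these intervals of level $u$. Define the nondecreasing functions
$$
f_\theta(u)=\log_R\lambda(I_u(\theta)),\qquad h_t(u)=-\log_R|T\cap J_u(t)|.
$$

Discard the points with $f_\theta(0)<-2$ or $h_t(1)>h_t(0)+2$. They carry a fraction $O(1/R)$ of the respective masses. The remaining functions are uniformly bounded.

Let $L=\lfloor\sqrt{\log R}\rfloor$. Classify these functions by their values at $0,1/L,\ldots,1$, rounded to multiples of $1/L$. There are at most $(CL)^{L+1}=R^{o(1)}$ classes of each kind. Hence some classes $E\subset[0,R)$ and $T'\subset T$ satisfy
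$$
\int_{T'}\int_E\psi(t\theta)^2\,d\lambda(\theta)\,dt\ge R^{-o(1)}\|\lambda\||T|.\tag{4}
$$
In particular, $\lambda(E)\ge R^{-o(1)}\|\lambda\|$ and $|T'|\ge R^{-o(1)}|T|$.

Fix $\theta\in E$ and grid points $u<u'$. At most $\|\lambda\|R^{-f_\theta(u')+o(1)}$ intervals of level $u'$ meet $E$. Each contains at most $2R^{u'-u}$ intervals of level $u$, and those meeting $E$ have mass at most $R^{f_\theta(u)+o(1)}$. Comparing with $\lambda(E)$ gives, uniformly,
$$
f_\theta(u')-f_\theta(u)\le u'-u+o(1).
$$
The same count gives this inequality for $h_t$ with $t\in T'$.

After passing to a subsequence, $f_\theta\to f$ and $h_t\to h$ uniformly in $u$, $\theta\in E$ and $t\in T'$. The limits are nondecreasing and 1-Lipschitz, and
$$
f(u)\le(1-b)u,\qquad h(1)\ge1,\qquad f(1)-(1-b)h(0)\ge\eta.\tag{5}
$$
These three statements follow from the hypothesis on $\lambda$, the bound $|J_1(t)|\le1/R$, and the assumed failure of the lemma, respectively.

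*Step 2: a local constraint.* Let $0\le u<u'\le1$ and $\sigma_1,\sigma_2\in(0,1]$. Suppose that for every $y\in[u,u']$,
$$
f(u')-f(y)\ge\sigma_1(u'-y),\qquad h(y)-h(u)\ge\sigma_2(y-u).\tag{6}
$$
We claim that $\sigma_1+\sigma_2\le1-b$.

By (4), there are a frequency interval $I$ of level $u'$ and an interval $J\subset[0,1)$ of level $u$ such that
$$
\int_{T'\cap J}\int_{E\cap I}\psi(t\theta)^2\,d\lambda(\theta)\,dt\ge R^{-o(1)}\lambda(I)\,|T\cap J|>0.
$$
Thus $\lambda(E\cap I)\ge R^{f(u')-o(1)}$ and $|T'\cap J|\ge R^{-h(u)-o(1)}$.

Let $\Theta,\Theta'$ have law $\lambda$ conditioned on $E\cap I$, and let $U,U'$ be uniform on $T'\cap J$. Take these variables and $\zeta$ independent. Then $\mathbb Ee^{i\Theta U\zeta}\ge R^{-o(1)}$. Two applications of Cauchy–Schwarz give
$$
\mathbb Ee^{i(\Theta-\Theta')(U-U')\zeta}\ge|\mathbb Ee^{i\Theta U\zeta}|^4\ge R^{-o(1)}.
$$
Conditioning on $|\zeta|\le\log R$ changes the left side by $O(e^{-c\log^2R})$. Under this conditioning, set
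$$
V_1=\frac{\Theta-\Theta'}{|I|},\quad V_2=\frac{U-U'}{|J|},\quad V_3=\frac\zeta{\log R},\quad\Lambda=|I||J|\log R=R^{u'-u+o(1)}.
$$

For $y\in[u,u']$, an interval of length $R^{y-u'}$ contains $V_1$ with probability at most $R^{f(y)-f(u')+o(1)}$. Likewise, an interval of length $R^{u-y}$ contains $V_2$ with probability at most $R^{h(u)-h(y)+o(1)}$. By (6) and Lemma 1(i), the three variables satisfy the interval bounds of Theorem 3 with exponents $\sigma_1,\sigma_2,b$ and constants $\Lambda^{o(1)}$. Since $|\mathbb Ee^{i\Lambda V_1V_2V_3}|\ge\Lambda^{-o(1)}$, the exponents have sum at most 1. This proves the claim.

*Step 3: the gap argument.* Let $S$ be the set of $u\in(0,1)$ at which $h'(u)$ exists and is positive. For $u\in S$ and $y\in(u,1]$, put
$$
\sigma(u,y)=\inf_{u<z\le y}\frac{h(z)-h(u)}{z-u}>0.
$$
Suppose that $f(y)-f(u)>s(y-u)$ for some $s\in(0,1]$. Let $u'$ maximize $f(z)-sz$ over $z\in[u,y]$. Then $u'>u$, and (6) holds with $\sigma_1=s$ and $\sigma_2=\sigma(u,y)$. Hence $s+\sigma(u,y)\le1-b$.

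This has two consequences. First, $s=1-b$ is impossible. By continuity,
$$
f(y)-f(u)\le(1-b)(y-u)\qquad(u\in\overline S,\ u\le y\le1).\tag{7}
$$
Second, suppose that $u\in S$ and $f'(u)>0$. Letting $y\downarrow u$ and then $s\uparrow f'(u)$ gives $f'(u)+h'(u)\le1-b$.

Use (7) where $h'=0$ and the second consequence where $h'>0$. This shows that
$$
f'\le(1-b)(1-h')\quad\text{almost everywhere on }\overline S.
$$

Let $u_0=\min\overline S$, with $u_0=1$ if $S$ is empty. Outside $\overline S$, we have $h'=0$ almost everywhere. On each component of $(u_0,1]\setminus\overline S$, inequality (7) at the left endpoint bounds the increment of $f$ by $1-b$ times the length. Also, $f(u_0)\le(1-b)u_0$ by (5). Adding these bounds gives
$$
f(1)\le(1-b)\int_0^1(1-h')=(1-b)\big(1-h(1)+h(0)\big)\le(1-b)h(0).
$$
This contradicts (5). ∎

We apply Lemma 3 to blocks of a fixed number of coefficients. For $w\in\mathbb R^K$, put
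$$
D(w)=\int_{\mathbb R}\prod_{j\le K}\psi(w_j\theta)\,d\theta.
$$
If $D(w)<\infty$, Fourier inversion shows that $\sum_j w_j\xi_j$ has a density bounded by $D(w)$.

**Lemma 4 (Blocks with a large density are rare).** *Let $0<a<\alpha$. There are $\delta>0$ and $K_0$ such that, for all $K\ge K_0$, $M\ge1$ and $M^{-\delta}\le|w_1|,|w_2|\le1$,*
$$
\big|\{(w_3,\ldots,w_K)\in[-1,1]^{K-2}:D(w)>M\}\big|\le C_KM^{-K/(1-a)}.
$$

*Proof.* Fix $b\in(a,\alpha)$, and put $A=4/(b(1-b))$ and $R=M^A$. Choose $\eta>0$ so that
$$
\nu:=\frac{1-2A\eta}{1-b}>\frac1{1-a},
$$
and take $\delta$ from Lemma 3. We may assume that $M$ is large. Since $\psi$ is even, we may regard $w_3,\ldots,w_K$ as independent uniform variables on $[0,1)$.

Lemma 1(i) gives $\mathbb E\psi(w_j\theta)\le C\theta^{-b/2}$ for $j\ge3$ and $\theta>0$. For large $K$, therefore,
$$
\mathbb E\int_R^\infty\prod_j\psi(w_j\theta)\,d\theta\le C_KR^{-bK/4}=C_KM^{-K/(1-b)}.
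$$
By Markov's inequality, we may discard the event that this integral exceeds 1.

For $j\ge2$, let $\lambda_j$ be the measure on $[0,R)$ with density $\prod_{i\le j}\psi(w_i\theta)$. Cauchy–Schwarz and Lemma 1(i), applied to the first two factors, give
$$
\lambda_j(I)\le CM^\delta|I|^{1-b}\le R^\delta|I|^{1-b}.
$$
Call $j\ge3$ *slow* if $\|\lambda_{j-1}\|\ge M/4$ and $\|\lambda_j\|\ge R^{-\delta}\|\lambda_{j-1}\|$. By Lemma 3, given the earlier coordinates, the probability that $j$ is slow is at most
$$
(4R^\eta/M)^{1/(1-b)}\le M^{-\nu}.
$$

If $D(w)>M$, then $R\ge\|\lambda_2\|\ge\dots\ge\|\lambda_K\|\ge M/4\ge1$. Thus all but at most $1/\delta$ of the indices $j\ge3$ are slow. This event has probability at most $2^KM^{-\nu(K-2-1/\delta)}$, which is at most $2^KM^{-K/(1-a)}$ for large $K$. ∎

*Proof of Proposition 1.* Fix $b\in(a,\alpha)$ and $\eta>0$ with
$$
\nu:=\frac{1-4\eta}{1-b}>\frac1{1-a}.
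$$
Take $\delta,K_0$ from Lemma 4, applied with exponent $b$. Then fix integers $L\ge1/(\delta\eta(1-b))$ and $K\ge\max\{K_0,2L/\eta\}$. We show that, for large $p$ and all $0<\rho\le1$,
$$
\big|\{g\in\mathcal G:F(g)>C_0\rho^{b-1}\}\big|\le C^p\rho^{(1-4\eta)p}.\tag{8}
$$
Together with $|\mathcal G|\le C^p$, this gives $|\{g\in\mathcal G:F(g)>y\}|\le C^py^{-\nu p}$ for $y\ge1$. The proposition then follows by tail integration.

*Choice of a scale.* Put $\tau_i=3\eta^{-1/2}\rho^{i/L}$ and $N_i=\#\{j:|g_j|>\tau_i\}$. On $\mathcal G$, we have $N_0\le\eta p$. Let $i<L$ be the first index with $N_{i+1}-N_i\ge\eta p/L$, or let $i=L$ if there is none. In either case, $N_i\le2\eta p$. Write
$$
\tau=\tau_i,\qquad H=\{j:|g_j|>\tau\},\qquad A=\{j:\tau_{i+1}<|g_j|\le\tau\}.
$$
There are at most $(L+1)3^p$ choices of $(i,H,A)$, so we fix one.

The coordinates in $H$ range over a set of volume at most $C^p$. For $j\notin H$, substitute $g_j=\tau w_j$ with $|w_j|\le1$. The Jacobian is at most
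$$
C^p\rho^{(i/L)(1-2\eta)p}.\tag{9}
$$
If $i\ge(1-\eta)L$, this is already small enough for (8). Assume from now on that $i<(1-\eta)L$.

*Counting bad blocks.* Fix $q=\lfloor(1-2\eta)p/K\rfloor$ disjoint blocks of $K$ indices outside $H$, each containing at least two indices from $A$. This is possible because $\#A\ge\eta p/L\ge2q$. For large $p$, we have $Kq\ge(1-3\eta)p$.

Put $M=\rho^{-(1-i/L)(1-b)}$, and call a block $B$ *good* if $D((w_j)_{j\in B})\le M$. For $j\in A$, we have $|w_j|\ge\rho^{1/L}\ge M^{-\delta}$. By Lemma 4, the coefficients of a bad block range over a set of volume at most $C\rho^{(1-i/L)K}$. Combining this with (9), the vectors $g$ with fewer than $\eta q$ good blocks have volume at most
$$
C^p\rho^{(i/L)(1-2\eta)p+(1-i/L)(1-\eta)Kq}\le C^p\rho^{(1-4\eta)p}.
$$

*Bounding $F$.* Suppose that at least $\eta q$ blocks are good. Since $M\tau^{b-1}\le\rho^{b-1}$, it remains to show that, for every $j$ and every $t>0$,
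$$
\mathbb E\big[(1+\xi_j^2)\mathbf 1\{|\langle x,g\rangle|\le t\sqrt p\}\big]\le CtM\tau^{b-1}.\tag{10}
$$
For $t\ge\tau$, this follows from Lemma 1(ii).

Let $t<\tau$. Discard the block containing $j$, if there is one. Split the other good blocks into two families of at least $cp$ blocks each. Write
$$
\langle x,g\rangle/\sqrt p=Z+Y_1+Y_2,
$$
where $Y_1$ and $Y_2$ are the contributions of the two families. Then $Y_1$, $Y_2$ and $(Z,\xi_j)$ are independent. Each of $Y_1,Y_2$ has mean zero and variance at most $\tau^2$. By (F1), each has a density bounded by $CM/\tau$.

If $|z|\ge2\tau$ and $|z+Y_1+Y_2|\le t$, then one of $Y_1,Y_2$ has modulus at least $|z|/4$. Apply Chebyshev's inequality to that variable and the density bound to the other. For $|z|<2\tau$, use the density bound alone. This gives
$$
\mathbb P(|z+Y_1+Y_2|\le t)\le C\,\frac{tM}{\tau}\min\{1,\tau^2/z^2\}.
$$
Finally,
$$
\mathbb E\big[(1+\xi_j^2)\min\{1,\tau^2/Z^2\}\big]\le C\tau^b.
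$$
This is trivial for $\tau>1/2$. For $\tau\le1/2$, the coefficient vector of $Z$ has squared norm at least $1-\tau^2$, and the bound follows from Lemma 1(ii) by summing over dyadic ranges of $|Z|$. This proves (10), and hence (8). ∎

## 3. Applications to high-dimensional statistics: Existence of mean risks and running times

Let $\Sigma$ be positive definite, and put $\tilde X_n=X_n\Sigma^{1/2}$ and $S_n=\tilde X_n^\top\tilde X_n/n$. We consider three quantities.

- The inverse covariance error is $\|S_n^{-1}-\Sigma^{-1}\|_2$.
- In a linear model with independent centered errors of variance $\sigma^2>0$, the out-of-sample excess risk of least squares given the design is $\mathcal R_n=(\sigma^2/n)\operatorname{tr}(\Sigma S_n^{-1})$.
- For fixed $\varepsilon\in(0,1)$, consider gradient descent with step size $1/\lambda_{\max}(S_n)$ on a quadratic with Hessian $S_n$. Let $T^{\rm wc}_{\varepsilon,n}$ be the number of iterations needed, from the worst starting point, to reduce the objective gap by the factor $\varepsilon$.

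**Corollary 1 (The Gaussian sample-size condition is universal).** *Suppose that $\alpha>0$, and fix $r>0$. For all large $n$ and every $2\le p\le n$, each of these three quantities has a finite $r$th moment if and only if $n>p+2r-1$.*

*Proof.* By Theorem 1, $S_n$ is almost surely invertible for large $n$. For fixed $n,p,\Sigma$, the first two quantities are bounded above and below by strictly increasing affine functions of $s_{\min}(X_n)^{-2}$. For the third, the deterministic inequalities in [13, Section 3.3] give
$$
\tfrac12\big(\kappa(\tilde X_n)^2-1\big)\log(1/\varepsilon)\le T^{\rm wc}_{\varepsilon,n}\le\kappa(\tilde X_n)^2\log(1/\varepsilon)+1.
$$
The condition numbers of $\tilde X_n$ and $X_n$ agree up to a factor depending on $\Sigma$. Fix $a\in(0,\alpha)$, and take $n\ge n_0$ with $an>2r$. The result follows from (3), its consequence for $\kappa(X_n)$, and Lemma 2(i). ∎

In particular, the three means exist exactly when $n\ge p+2$. In high dimension, two observations beyond the number of parameters suffice for every sub-Gaussian law with a Hölder continuous distribution function, however small its Hölder exponent.

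## 4. Beyond real independent entries: Limitations and caveats

**Dependent coordinates.** A small-ball condition on the rows, as in [9], does not imply Theorem 1. Let each row be an independent copy of $Uz$, where $z\sim\mathcal N(0,I_p)$ is independent of $U$, and $\mathbb P(U\le t)=t^a$ on $[0,1]$ with $0<a<1$. Every one-dimensional marginal has small-ball exponent $a$. However, $n-p+1$ rows have length at most $\varepsilon$ with probability at least $c_{n,p}\,\varepsilon^{a(n-p+1)}$. Thus $1/s_{\min}$ has no moment of order $a(n-p+1)$. The improvement to $\min\{an,n-p+1\}$ depends on independence within rows.

**Complex entries.** Over $\mathbb C$, the Gaussian order is $2(n-p+1)$, and the analogous formula would be $\min\{2(n-p+1),\alpha n\}$. This is false. A real Gaussian variable, viewed as a complex variable, has small-ball exponent 1, but its square matrices have critical order 1 rather than 2. The obstruction is the subring $\mathbb R\subset\mathbb C$. Theorem 3 excludes the corresponding approximate obstructions inside $\mathbb R$.

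**Densities bounded near the origin.** The authors of [13] ask whether their bounds extend to sub-Gaussian laws with a density bounded near zero. This hypothesis alone is insufficient. Let $U$ have their distribution function $1/\log(e/u)$ on $(0,1)$, and let $\xi$ be a multiple of $\pm(1+U)$ with an independent fair sign. Its density vanishes near zero. However, $\mathbb P(|\zeta|\le t)\ge c/\log^2(e/t)$ for small $t$, so $\alpha_2=0$. By Lemma 2(ii), no positive moment is finite when $p\ge3$.

**What remains open.** For $\gamma\le1-\alpha$, we determine $r_{n,p}$ only up to $o(n)$, and we do not know whether the error is $O(1)$. The compactness argument in Lemma 3 gives no explicit value of $n_0$. When $n-p=o(n)$, we obtain the exact range of finite moments, but the factor $C^n$ in Theorem 1 is too large to give their correct size.

## Appendix A. Proof of Lemma 1

Write $Q(Y,t)=\sup_y\mathbb P(|Y-y|\le t)$, and let a prime denote an independent copy. For independent $Y_1,Y_2$,
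$$
Q(Y_1+Y_2,t)\le4\,\mathbb P(|Y_1-Y_1'|\le t)^{1/2}\,\mathbb P(|Y_2-Y_2'|\le t)^{1/2}.\tag{11}
$$
Indeed, partition $\mathbb R$ into the intervals $[lt,(l+1)t)$. The event $|Y_1+Y_2-y|\le t$ leaves at most four values for the sum of the two interval indices. Apply Cauchy–Schwarz for each value.

(i) Since $b<\alpha_2$, inequality (11) gives $Q(\zeta,t)\le4\,\mathbb P(|\zeta|\le t)\le Ct^b$. If $I$ has length $\ell$ and center $\theta_0$, then
$$
\int_I\psi^2\le C\int\psi(\theta)^2e^{-(\theta-\theta_0)^2/(2\ell^2)}\,d\theta\le C\ell\,\mathbb Ee^{-\ell^2\zeta^2/2}\le C\ell^{1-b}.
$$

(ii) Choose $\beta\in(b,\alpha)$ and an integer $K$ with $\beta(1-2/K)>b$.

Let $\zeta_i$ be copies of $\zeta$ and let $U_i$ be uniform on $[-1,1]$, all independent. By (i), $\zeta_i+tU_i$ has a density bounded by $Ct^{\beta-1}$. For a unit vector $w$, we have $|\sum_i w_iU_i|\le1$ with probability at least $2/3$. Hence (F1) gives $\mathbb P(|\sum_i w_i\zeta_i|\le t)\le Ct^\beta$. Together with (11), this shows that
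$$
Q\Big(\sum_i w_i\xi_i,t\Big)\le C(t/s)^\beta\tag{12}
$$
for any vector $w$ whose coordinates split into two groups, each of norm at least $s$.

We may assume that $\|v\|=1$, that $0<t<1$, and that $|v_1|\ge|v_2|\ge\cdots$, padding $v$ with zeros. Put $\sigma_l=(\sum_{i>l}v_i^2)^{1/2}$. Let $l\in\{0,\ldots,K-1\}$ be the first index with $\sigma_{l+1}\ge t^{1/K}\sigma_l$. If there is none, put $l=K$, in which case $\sigma_l\le t$. Define
$$
Z=\sum_{i\le l}v_i\xi_i,\qquad Y=\sum_{i>l}v_i\xi_i,\qquad\sigma=\max\{\sigma_l,t\}.
$$
We have three bounds.

- First, $Q(Y,t)\le C(t^{1-1/K}/\sigma)^\beta$. This is trivial if $\sigma=t$. Otherwise, split the indices $i>l$ by parity. Both groups have norm at least $\sigma_{l+1}/\sqrt2$, so (12) applies.
- Second, $\mathbb P(|Z|\le2\sigma t^{-1/K})\le C(\sigma t^{-1/K})^\beta$. This is trivial if $\sigma\ge1/2$. Otherwise, $Z$ has at most $K$ terms and coefficient norm at least $1/2$, and we use $\beta<\alpha_K$.
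- Third, $\mathbb P(|Y|>\sigma t^{-1/K})\le Ct$, by the sub-Gaussian tail bound.

Since $Y$ and $Z$ are independent,
$$
\mathbb P(|Z+Y|\le t)\le\mathbb P(|Z|\le2\sigma t^{-1/K})\,Q(Y,t)+Ct\le Ct^{\beta(1-2/K)}.
$$
The exponent exceeds $b$, and $1+\xi_j^2$ has moments of every order. Hölder's inequality completes the proof. ∎
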